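# Heavy-tailed delays can store a finite cue forever in noisy layered neural fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise makes a bump in a rotation-invariant neural field wander, and delayed coupling is known to slow this motion. We ask whether delay can stop it. We consider layered fields on a ring, with bounded firing rates, finitely many Fourier modes, and nondegenerate noise of any fixed amplitude on those modes. If the weight of connections with delay above $t$ is $O(t^{-1/2})$, every such network forgets the position of its cue. The exponent $1/2$ is sharp. Take any undelayed network in this class with even weights, and add one cosine feedback projection with loop gain above one. We construct delay kernels for this projection under which a cue of finite duration is never forgotten. They are sums of exponentials with finite total weight and tail $t^{-1/2+o(1)}$. The time-averaged bump position converges almost surely, and its limit approaches the cued position as the cue is lengthened. With probability tending to one, the memory also survives the erasure or replacement of all activity for a duration $t^{1-\kappa}$ at a late time $t$. The proofs treat the full nonlinear equation.

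*Keywords:* neural field equations, distributed delays, working memory, multiscale analysis

## 1. Introduction

Bumps of persistent neural activity are a standard model of spatial working memory [2,3]. A network that can hold a bump at any angle has no force to restore the bump's position, so noise displaces it diffusively [4,5]. Rigorous versions of this description hold for weak noise over long but finite times [6]. Synaptic facilitation [7] and corrective feedback [8] slow the motion. Spatial heterogeneity pins the bump, but gives up the continuum of stored values [5].

Kilpatrick [1] found that delays also help, because they couple a bump to earlier and less corrupted copies of itself. For weak noise and small delays, he derived a diffusion coefficient proportional to $(1+\mathcal T)^{-2}$, where $\mathcal T$ is a weighted mean delay. This suggests that a sufficiently broad distribution of delays might stop diffusion altogether. An expansion about the bump cannot decide the question. Over an infinite time, noise destroys or reverses the bump infinitely often, and long delays can create stable traveling bumps [9].

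We show that delays can stop diffusion, and we identify the tail exponent at which this becomes possible. Let $\bar\tau(t)$ be the weighted mean of the delays truncated at $t$. The position is always lost if
$$\int^\infty \frac{dt}{(1+\bar\tau(t))^2}=\infty .$$
Conversely, one feedback projection with a suitable kernel of tail $t^{-1/2+o(1)}$ makes a reflection-symmetric network retain a finite cue forever, provided the loop gain exceeds one. The firing rates, the local connectivity and the noise amplitude are prescribed in advance. Both results concern fields with finitely many Fourier modes.

The exponent $1/2$ is known in other long-memory problems. Hammond and Sheffield [10] found it for a linear urn model. It is also the uniqueness threshold for chains with infinite memory [11,12], where nonuniqueness goes back to the multiscale construction of Bramson and Kalikow [13]. These results concern stationary laws and the influence of an infinite past, and their examples use rules that are linear or built for the purpose. After a finite cue the remote past carries no direction, so the network must build its reference from its own noisy activity. The model closest to ours is the rotor with power-law memory of Ding and Cai [14], who identify the same marginal exponent by linearization and simulation. Gauthier [15] proved convergence of a self-attracting rotor whose memory never fades and so has infinite total weight.

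We borrow the slow rotations used in proofs of the Mermin–Wagner theorem [16], the comparison of histories by Girsanov's theorem [17], and the use of separated scales [13]. Cascades of time constants have also been proposed for synaptic memory [18].

Section 2 gives the models and the two theorems, and Section 3 proves loss of memory. Section 4 controls the motion of the bump one time scale at a time. Section 5 shows that each scale hands the stored position to the next.

## 2. Layered neural fields with distributed delays and noise

### 2.1. Networks with general delays

Let $\mathcal V$ be the space of $N$-tuples of real trigonometric polynomials whose frequencies lie in a fixed finite set containing $1$. Write $|u|$ for the $L^2$ norm, $R_\theta u(x)=u(x-\theta)$, and $\bar u(x)=u(-x)$. For $u(t)\in\mathcal V$ we consider
$$du_j=\Big[-u_j+\sum_{l=1}^N\int_{[0,\infty)}\int_{-\pi}^{\pi}w_{jl}(x-y,s)f_l(u_l(y,t-s))\,dy\,\mu(ds)\Big]dt+\varepsilon\,dW_j. \tag{1}$$
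The rates $f_l$ are bounded and measurable, so Heaviside functions are allowed. The measure $\mu$ is finite. The weights $w_{jl}(\cdot,s)$ are uniformly bounded trigonometric polynomials with the given frequencies. The Wiener process $W$ has nondegenerate covariance on $\mathcal V$, and its law is invariant under rotations and reflection. The amplitude $\varepsilon>0$ is arbitrary.

For every measurable history $(u(s))_{s\le0}$, Girsanov's theorem gives a solution that is unique in law. It satisfies
$$u(t)=e^{-t}u(0)+O(1)+(\text{an Ornstein–Uhlenbeck process started at }0). \tag{2}$$
The bump position is the argument of the population vector $X$. This vector and its running mean are
$$X=X(u)=\int_{-\pi}^{\pi}e^{iy}f_N(u_N(y))\,dy,\qquad A(t)=\frac1t\int_0^tX(s)\,ds .$$
A *finite cue* of duration $t_0$ is a history that vanishes before time $-t_0$. For complex numbers we write $a\cdot b=\operatorname{Re}(a\bar b)$.

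### 2.2. Networks with one delayed projection

Now take an undelayed network $B(u)_j=\sum_l w_{jl}*f_l(u_l)$ with even weights, and add a delayed cosine projection from layer $N$ to layer $1$:
$$du=[-u+B(u)+\iota h(t)]\,dt+\varepsilon\,dW,\qquad h(t)=\int_0^\infty J(s)X(t-s)\,ds. \tag{3}$$
Here $\iota h=(\operatorname{Re}(he^{-ix}),0,\dots,0)$. This is (1) with $\mu$ equal to $J(s)\,ds$ plus a unit mass at $0$.

**Lemma 1.** *Replace $h(t)$ in (3) by a constant $h$. There is a unique invariant law $\pi_h$. Uniformly for bounded $h$, the response $g(h)=\pi_h(X)$ is Lipschitz and*
$$|\mathbb EX(t)-g(h)|\le C(1+|u(0)|)e^{-ct}. \tag{4}$$
*Moreover $g(h)=\gamma(|h|)h$ with $\gamma$ real, and the susceptibility $\chi=\gamma(0+)$ exists.*

*Proof.* Let $P_h$ be the time-one kernel. By (2), $P_h|u|\le e^{-1}|u|+C$. By Girsanov's theorem, its transition laws from any bounded set overlap uniformly. Under these two conditions, Harris' theorem [19] gives exponential convergence to a unique invariant law, with weight $1+|u|$.

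Put $\Phi=\sum_{n\ge0}P_h^n(X-g(h))$. Then $g(h')-g(h)=\pi_{h'}(P_{h'}-P_h)\Phi$. By Girsanov's theorem, $(P_{h'}-P_h)\Phi$ is linear in $h'-h$ up to $O(|h'-h|^2(1+|u|))$. The same identity for other observables gives continuity of $\pi_h$. Hence $g$ is locally Lipschitz and differentiable. Its form follows from the symmetries. ∎

For example, take one layer with cosine weights, cosine noise correlations, and a nondecreasing, nonconstant rate. Writing $u=\operatorname{Re}(ze^{-ix})$ gives a gradient diffusion with $\pi_h\propto e^{2h\cdot z/\varepsilon^2}\pi_0$. Thus $\chi=\varepsilon^{-2}\pi_0(X\cdot z)>0$ at every noise level. Two identical delay-coupled layers of [1], with common noise and equal histories, reduce to this case.

We use kernels
$$J(s)=\sum_{k\ge K}\frac{p_k}{m_k}e^{-s/m_k},\qquad p_K=M>0,\qquad \frac{p_k^2m_k}{e^{7(k-1)^3}},\ \frac{p_kp_{k+1}m_k}{e^{4k^3}}\in\Big[\frac1{10},10\Big]. \tag{5}$$
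These conditions fix $m_K,p_{K+1},m_{K+1},\dots$ in turn, each up to a bounded factor. The total weight tends to $M$ as $K\to\infty$, and we call $M\chi$ the loop gain.

### 2.3. Main results

Put $\bar\tau(t)=\int\min(s,t)\,\mu(ds)$.

**Theorem 1.** *In (1), take any history, any angle $\theta$, and $t>\ell\ge1$. The laws of $u$ and $R_\theta u$ on $[t,t+\ell]$ differ in total variation by at most*
$$C(1+|u(0)|)\Big(\int_\ell^t\frac{ds}{(1+\bar\tau(s))^2}\Big)^{-1/2},$$
*where $C$ depends only on the network. If the integral diverges as $t\to\infty$, then $A(t)\to0$ in $L^2$. This holds in particular if $\mu((t,\infty))=O(\sqrt{\log t/t})$.*

Since $R_\theta u$ is the response to the rotated cue, no decoder using a late window of fixed length can then recover the position.

**Theorem 2.** *In (3), suppose $M\chi>1$. Fix $\kappa\in(0,1)$ and a profile $U\in\mathcal V$ with $X(U)\ne0$. For all sufficiently large $K$, every kernel (5) satisfies $\int_t^\infty J=t^{-1/2+o(1)}$ and has the following properties.*

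*(a) After any finite cue, almost surely $\liminf_{t\to\infty}|A(t)|>0$ and $\arg A(t)$ converges to a limit $\Theta$.*

*(b) If the cue holds $u=R_\theta U$ on $[-t_0,0]$, then $\Theta\to\theta+\arg X(U)$ in probability as $t_0\to\infty$.*

*(c) After any finite cue, at each sufficiently large time $t$, with probability at least $1-\kappa$ we have $h(t)\ne0$ and $|\arg h(t)-\Theta|\le\kappa$.*

*(d) After any finite cue, overwrite $u$ on $[t,t+t^{1-\kappa}]$ by an arbitrary path whose final value has norm at most $1/\kappa$, and then let (3) resume. The resulting limit $\Theta_t$ satisfies $\Theta_t-\arg A(t)\to0$ in probability as $t\to\infty$.*

## 3. Loss of bump position for light-tailed delays

### 3.1. The cost of rotating a solution

Let $u$ solve (1), and put $u^*(t)=R_{\psi(t)}u(t)+z(t)$, with $\psi$ and $z$ deterministic and Lipschitz. Choose a second history that ends at $u^*(0)$. Let $I(t)$ and $I^*(t)$ be the inputs generated by the two histories, that is, the parts $s>t$ of the integral in (1).

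**Lemma 2.** *There is a density martingale $D_t$ such that, under $D_t\,d\mathbb P$, the path $u^*$ on $[0,t]$ has the law of the solution with the second history. It satisfies*
$$\mathbb E|D_t-1|\le C\Big(\mathbb E\int_0^t|\beta|^2\Big)^{1/2},\qquad \mathbb ED_t^2\le\Big(\mathbb E\,e^{C\int_0^t|\beta|^2}\Big)^{1/2}, \tag{6}$$
*and the same bounds hold conditionally on later intervals. When $z=0$,*
$$|\beta(t)|\le C|\psi'(t)||u(t)|+|R_{\psi(t)}I(t)-I^*(t)|+C\int_{[0,t]}|\psi(t)-\psi(t-s)|\,\mu(ds). \tag{7}$$
*If $z$ is supported in $[0,\sigma]$, add $|z'(t)|+|z(t)|+C\mu([t-\sigma,t])$ to the right side.*

*Proof.* The process $\int R_\psi\,dW$ has the law of $W$. With this noise, $u^*$ solves the second equation with an extra drift $\beta$. Equivariance and boundedness of the rates give (7).

Let $D=\exp(\mathcal N-\langle \mathcal N\rangle/2)$ be the Girsanov density that removes $\beta$. It is a martingale by (2). The first bound in (6) is Pinsker's inequality. The second is Cauchy–Schwarz applied to $D^2=e^{2\mathcal N-4\langle \mathcal N\rangle}e^{3\langle \mathcal N\rangle}$. ∎

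### 3.2. Proof of Theorem 1

Assume $|\theta|\le\pi$. Let $\ell_i=4^i\ell$, for those $i\ge0$ with $\ell_i\le t$. Let $\rho_i$ rise linearly from $0$ to $1$ on $[t-\ell_i,t]$ and be constant on either side. Take $\psi=\theta\sum a_i\rho_i$ with $a_i\ge0$ and $\sum a_i=1$. Keep the same history, and take $z=0$. Then $u^*=R_\theta u$ on $[t,t+\ell]$, and
$$|\beta(s)|\le C(1+|u(s)|)\sum_i a_i\frac{1+\bar\tau(\ell_i)}{\ell_i}\,\mathbf 1_{s\ge t-\ell_i}.$$
Put $b_i=\ell_i/(1+\bar\tau(\ell_i))^2$. Since $\min(\ell_i,\ell_j)=2^{-|i-j|}\sqrt{\ell_i\ell_j}$,
$$\mathbb E\int_0^{t+\ell}|\beta|^2\le C(1+|u(0)|)^2\sum_i a_i^2/b_i .$$
Choose $a_i$ proportional to $b_i$. The last sum is then $1/\sum b_i$, and $3\sum b_i\ge\int_\ell^t(1+\bar\tau)^{-2}$. This proves the bound.

If the integral diverges, apply the bound with $\theta=\pi$ to the history up to time $s$. It gives $\mathbb E[X(t)\cdot X(s)]\to0$ uniformly as $t-s\to\infty$, so $A(t)\to0$ in $L^2$. Finally, the stated tail condition gives $\bar\tau(t)^2=O(t\log t)$. ∎

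## 4. Stochastic motion of bumps across time scales

We now work under the assumptions of Theorem 2. Constants $c,C$ do not depend on $k$ or $K$, and $K$ is large. Write $g(Mv)=\Gamma(|v|)v$. Choose $r\in(0,|X(U)|]$ such that $\Gamma\ge1+c$ on $[0,3r]$.

### 4.1. Effective equations

Put
$$\lambda_k=1/m_k,\quad \eta_k=p_{k+1}/p_k,\quad T_k=m_k/\eta_k,\quad \nu_k=e^{-3k^3},\quad \delta_k=\nu_k^{2/3},$$
and set $T_{K-1}=\delta_{K-1}^{-2}$. By (5),
$$\eta_k\asymp\nu_{k-1}(\delta_{k-1}/\delta_k)^2,\qquad \lambda_{k+1}T_k\asymp\nu_k,\qquad \frac{p_km_k}{T_k}=p_{k+1}\asymp\frac1{\delta_k\sqrt{T_k}}. \tag{8}$$
We have $\delta_{k-1}/\delta_k\ge e^{5k^2}$, while $\nu_{k\pm1}$, $\eta_k$ and $\eta_{k\pm1}$ all equal $\nu_k^{1+o(1)}$. Also $m_{k+2}\le e^{2k^4}$, and $\log m_k\sim\frac32k^4$ as $k\to\infty$.

For $m_k\le t<m_{k+1}$, the tail of $J$ lies between $cp_{k+1}$ and $Cp_k$. Both are $t^{-1/2}e^{O(k^3)}$, which proves the tail claim in Theorem 2. Splitting the sum (5) at $k$ also gives
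$$\int_0^\infty J(s)\min(s/T_k,1)\,ds\le Cp_{k+1}. \tag{9}$$

Let $y_k(t)=\int_0^\infty\lambda_ke^{-\lambda_ks}X(t-s)\,ds$. The *state* $\xi=(u,(y_k)_{k\ge K})$ is a strong Markov process, with filtration $\mathcal F_t$. Define
$$v_k=\sum_{j\ge k}\frac{p_j}{p_k}y_j=y_k+\eta_kv_{k+1}\quad(k\ge K),\qquad v_{K-1}=X.$$
Then $h=Mv_K$. For $k\ge K$ we have $|v_k|\le C$, $|v_k'|\le C\lambda_k$, and
$$v_k'=\lambda_k(X-v_k)+v_{k+1}/T_k+\eta_kv_{k+1}'. \tag{10}$$
Write
$$\vartheta_k=\arg v_k,\qquad n_k=e^{i\vartheta_k},\qquad \varphi_k=\vartheta_k-\vartheta_{k+1}\in(-\pi,\pi],\qquad q_k=\operatorname{Im}(v_k/v_{k+1}).$$
Undefined values are set to zero. Increments of angles are taken along continuous lifts.

For $k>K$, substitute $X=v_{k-1}-\eta_{k-1}v_k+m_{k-1}y_{k-1}'$ in (10) and integrate the last term by parts. Note that $m_{k-1}/m_k=\nu_k^{2+o(1)}$. As long as $|v_k|\ge r/8$, we obtain
$$\vartheta_k(t)-\vartheta_k(s)=\int_s^t\Big[\lambda_kq_{k-1}+\frac1{T_k}\operatorname{Im}\frac{v_{k+1}}{v_k}\Big]+O\big(\nu_k^{1.95}(1+\lambda_k(t-s))\big), \tag{11}$$
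$$|v_k(t)|=e^{-\lambda_kt}|v_k(0)|+\int_0^t\lambda_ke^{-\lambda_k(t-s)}\,v_{k-1}\cdot n_k\,ds+O(\nu_k^{0.9}). \tag{12}$$
Equation (11) also holds for $k=K$, directly from (10). For every state, every $k\ge K$ and $0\le t-s\le T_k$, the same substitution gives
$$v_{k+1}(t)-v_{k+1}(s)=\lambda_{k+1}\int_s^t(v_k-v_{k+1})+O(\nu_k^{1.9}). \tag{13}$$

Thus $v_k$ is pulled toward $v_{k+1}$ and kicked by $v_{k-1}$. The pull weakens rapidly with $k$, so we must show that the kicks have mean zero to ever higher accuracy. We sum them with the following lemma.

**Lemma 3.** *Let $q$ be a bounded progressively measurable process that vanishes on $[0,S)$ and satisfies $|\mathbb E[q(t)\mid\mathcal F_{t-S}]|\le b$. For $p\ge2$ and $T\ge S$,*
$$\Big\|\sup_{s\le t\le s+T}\Big|\int_s^tq\Big|\Big\|_p\le bT+Cp\sqrt{ST}\,\sup_t\|q(t)\|_p. \tag{14}$$
*If $\tau\in[s,s+T]$ is a stopping time, $Y$ is $\mathcal F_s$-measurable, $\rho$ is deterministic, and $|Y|,|\rho|\le1$, then*
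$$\Big|\mathbb E\,Y\!\int_s^\tau\rho q\Big|\le bT+2S\|q\|_\infty. \tag{15}$$

*Proof.* Subtract the conditional means. Along each arithmetic progression of step $S$, what remains is a martingale difference sequence. Apply Burkholder's inequality and integrate over the offset to get (14).

For (15), replace $[s,\tau]$ by $[s+S,\tau+S]$. The indicator of the new interval at time $t$ is $\mathcal F_{t-S}$-measurable. ∎

### 4.2. The induction

For $k\ge K$, call a state *$k$-aligned* if
$$|u|\le k^3,\qquad |v_{k+1}|\ge r/4,\qquad |v_k|\ge r(1+1/k),\qquad |\varphi_k|\le k^{-2}.$$
For $k=K-1$, keep only the first two conditions. Call a state *$k$-straight* if
$$|u|\le1/K,\qquad |v_j|\ge r/8\ \ (K\le j\le k+1),\qquad |\varphi_j|\le\delta_j/j^2\ \ (K\le j\le k).$$
Straight states will be those that are hard to distinguish from their mirror images.

Set $L_k=\exp(k^{3/2})$ and $Q_k=T_k\nu_k^{-3/4}$. Set $S_{K-1}=e^K$, and $S_k=k^9T_k$ for $k\ge K$.

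**Proposition 4.** *The following hold for every $k\ge K-1$.*

*(A) If initially $|u|\le k^3$ and $|v_{k+1}|\ge r/3$, then $\xi(Q_k)$ is $k$-aligned with probability at least $1-e^{-k^5}$.*

*(B) From a $k$-aligned state, $|\mathbb Eq_k(S_k)|\le e^{k^2}\nu_k\delta_k$ and $S_k\|q_k(S_k)\|_4^2\le L_k^2\delta_k^2T_k$.*

*(C) From a $k$-aligned state, a $k$-straight state is reached by time $S_k$ with probability at least $1/2$.*

*(D) If initially $|u|\le k^3$, then $|v_{k+1}|\ge r/2$ occurs by time $T_{k+1}\nu_{k+1}^{-1/2}$ with probability at least $1/2$.*

The proof occupies the rest of this section. At level $k$, "with overwhelming probability" (w.o.p.) means outside an event of probability $Ce^{-ck^6}$. This is preserved by intersections of $e^{O(k^4)}$ events. An event is *negligible* if its probability is at most $e^{-k^5/3}$.

By (2), if $|u(0)|\le k^3$, then w.o.p. $|u|\le(k-1)^3$ on $[1,m_{k+2}]$. We use this without comment when restarting the process.

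### 4.3. The fastest scale

Let $k=K-1$, $\lambda=\lambda_K\asymp\nu_{K-1}\delta_{K-1}$, and $S=e^K$. Statement (A) holds because $v_K$ moves by $o(1)$ in time $Q_{K-1}$.

Freezing $h$ on $[0,S]$ changes the law by $O(\lambda S^{3/2})$ in total variation. So (4) gives
$$|\mathbb E[X(S)-g(h(S))]|\le\lambda e^{2K}\qquad\text{if }|u(0)|\le2K^3. \tag{16}$$
This remains true if a bounded constant is added to $h$. Since $g(h)/v_K$ is real, $v_K$ moves by $O(\lambda S)$, and $|q_{K-1}|\le C$, statement (B) follows.

By Girsanov's theorem, an interval of length $K$ that starts with $|u|\le K^3$ ends with $|u|\le1/K$ with probability at least $K^{-C}$. Repeated trials give (C).

For (D), choose a unit vector $e$ with $v_K(0)\cdot e\ge0$ and $v_{K+1}(0)\cdot e\ge0$. Put $b=\lambda^{0.55}$ and $t_*=K^4m_K$. Let $\mathbb P'$ be the law obtained by adding $Mbe$ to $h$ on $[0,t_*]$. Put $\tilde v=v_K+be$ and $x=\tilde v\cdot e+c_0b$, with $c_0$ small. Stop at the first time $\tau$ at which $x=0$, or $|v_K|\ge r/2$, or $t=t_*$.

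The last two terms of (10) contribute at least $-o(\lambda b)$ to $x'$. Since $1+c\le\Gamma\le C$ before $\tau$,
$$x'\ge c\lambda x+\lambda\,(X-g(M\tilde v))\cdot e .$$
Apply (15) and (16), discarding the times $t<S$ and those with $|u(t-S)|>2K^3$. We get
$$\mathbb E'[e^{-c\lambda\tau}x(\tau)]\ge c_0b-C\lambda e^{3K}.$$
Hence $|v_K|$ reaches $r/2$ by time $t_*$ with $\mathbb P'$-probability at least $cb$.

Since $b^2t_*\to0$, the density $d\mathbb P'/d\mathbb P$ is bounded in $L^{100}$. By Hölder's inequality, the same event has $\mathbb P$-probability at least $\lambda^{0.56}$. Now $\lambda^{-0.57}$ trials take time $m_K\nu_K^{-1.33+o(1)}$, which is less than $T_K\nu_K^{-1/2}$. This proves (D).

### 4.4. Effective noise

Fix $k\ge K$ and assume Proposition 4 for $k-1$. We drop the index $k$ from $\nu,\delta,\eta,T,S,Q,\varphi$. Define
$$Z(t)=\lambda_k\int_0^tq_{k-1}(s)\,\mathbf 1\{s\ge S_{k-1},\ \xi(s-S_{k-1})\text{ is }(k-1)\text{-aligned}\}\,ds .$$

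**Lemma 5.** *Suppose initially $|u|\le k^3$ and $|v_k|\ge r/2$. The following hold on $[0,m_{k+2}]$.*

*(i) W.o.p., $|v_k|\ge r/3$ throughout, and $|v_k|\ge r(1+1/k)$ after time $km_k$. Outside a negligible event, the times after $m_k/2$ at which $\xi$ is not $(k-1)$-aligned have measure less than $1$.*

*(ii) For $0\le t-s\le S$,*
$$\vartheta_k(t)-\vartheta_k(s)=\frac1T\int_s^t\operatorname{Im}\frac{v_{k+1}}{v_k}+Z(t)-Z(s)+E(s,t). \tag{17}$$
*W.o.p., $|E|\le\nu^{1/5}$ for all such $s,t$. Outside a negligible event, $|E|\le\nu^{0.9}$ whenever $s\ge m_k$.*

*(iii) W.o.p., $|Z(t)-Z(s)|\le k^{-3}$ whenever $|t-s|\le T$. With $Y,\rho$ as in Lemma 3 and a stopping time $\tau\in[s,s+S]$,*
$$\Big\|\sup_{s\le t\le s+T}|Z(t)-Z(s)|\Big\|_4\le CL_{k-1}\delta,\qquad \Big|\mathbb E\,Y\!\int_s^\tau\rho\,dZ\Big|\le e^{-k^2}\delta. \tag{18}$$

*Proof.* Call $t$ bad if the hypothesis of (A) at level $k-1$ holds at time $t-Q_{k-1}$, but $\xi(t)$ is not $(k-1)$-aligned. Let $\mathcal B$ be the measure of the bad times.

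Along a progression of step $Q_{k-1}$, each time is bad with conditional probability at most $e^{-(k-1)^5}$. Jensen's inequality over the offset gives $\mathbb Ee^{\mathcal B/Q_{k-1}}\le2$. So $\mathcal B\le k^6Q_{k-1}$ w.o.p. Also $\mathbb E\mathcal B\le e^{-k^5/2}$, so $\mathcal B<1$ outside a negligible event. Until $|v_k|$ first reaches $r/3$, every time after $Q_{k-1}+1$ is bad or $(k-1)$-aligned. Note that $\lambda_kQ_{k-1}\asymp\nu_{k-1}^{1/4}$.

For $k>K$, at aligned times $v_{k-1}\cdot n_k\ge r(1+\frac1{k-1})-Ck^{-4}$. The other times change the integral in (12) by at most $\nu^{1/5}$. This proves both bounds on $|v_k|$.

For $k=K$, use (16), and (14) with $p=K^6$. W.o.p., on every interval of length $m_K$, the vector $v_K$ follows the equation $v'=\lambda_K(\Gamma(|v|)-1)v$ to within $o(1)$. This equation increases $|v|$ at relative rate at least $c\lambda_K$ below $3r$, which gives the same bounds.

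The rest of (i) now follows. Part (ii) follows from (11) and the two bounds on $\mathcal B$.

For (iii), apply Lemma 3 and (B). By (8),
$$\lambda_k\sqrt{T_{k-1}T}\asymp\delta/\delta_{k-1}\le e^{-5k^2},\qquad \lambda_kTe^{(k-1)^2}\nu_{k-1}\delta_{k-1}\le Ce^{-4k^2}\delta,\qquad \lambda_kS_{k-1}\le\nu^{0.9}.$$
The first claim uses $p=k^6$ and boundedness of the integrand. The bounds (18) use $p=4$ and (15). ∎

### 4.5. Alignment and recovery

Let $\mathcal G$ be the set of states with $|u|\le k^3$, $|v_k|\ge r/2$ and $|v_{k+1}|\ge r/5$. The vector $v_{k+1}$ moves by $O(\nu^{1/4})$ in time $Q$, and by $O(k^9\nu)$ in time $S$. Starting in $\mathcal G$, we can therefore write (17) on $[0,Q]$ as
$$d\varphi=-T^{-1}a(t)\sin\varphi\,dt+dZ+d\tilde E. \tag{19}$$
Here $c\le a\le C$ w.o.p., and the increments of $\tilde E$ obey twice the bounds on $E$.

**Lemma 6.** *Start in $\mathcal G$.*

*(i) If $|\varphi(0)|\le1$, then w.o.p. $|\varphi|\le2$ on $[0,Q]$ and $|\varphi|\le k^{-2}$ on $[kT,Q]$. Also $\|\varphi(t)\|_4\le CL_{k-1}\delta$ for $k^4T\le t\le Q$.*

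*(ii) If $|\varphi(0)|\le1$, a $k$-straight state is reached by time $k^4T$ with probability at least $1/2$.*

*(iii) For any $\varphi(0)$, the event $|\varphi|\le1$ occurs by time $k^4T$ with probability at least $c\delta$.*

*Proof.* All variables whose expectations we take below are at most $e^{O(k^3)}$, so negligible events do not affect the estimates.

(i) While $|\varphi|\le2$, the drift is $-\tilde a\varphi/T$ with $c\le\tilde a\le C$. Variation of constants and integration by parts give
$$|\varphi(t)|\le e^{-c(t-s)/T}|\varphi(s)|+C\sum_{i\ge0}e^{-ci}\,\mathrm{osc}_i .$$
Here $\mathrm{osc}_i$ is the oscillation of $Z+\tilde E$ on $[t-(i+1)T,\,t-iT]\cap[s,t]$. Use Lemma 5, with $s=0$ for the first claim and $s=T$ for the second.

(ii) Put $t_*=k^4T/2$ and $\rho(t)=e^{c(t-t_*)/T}$, with $c$ small. Let $\tau$ be the first time after $T$ at which $|\varphi|\le\delta/(2k^2)$, capped at $t_*$. By (19),
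$$\rho(\tau)|\varphi(\tau)|\le\pi\rho(T)+\operatorname{sign}\varphi(T)\int_T^\tau\rho\,dZ+C\nu^{0.9}.$$
By (18), the expectation of the right side is $o(\delta/k^2)$. So the level $\delta/(2k^2)$ is reached with probability $1-o(1)$.

After $\tau$, make three successive trials of (C) at level $k-1$, each starting at the next $(k-1)$-aligned time. By Lemma 5(i), they take at most $3S_{k-1}+3$ time units. In that time $\varphi$ moves by $O(\lambda_kS_{k-1})=o(\delta/k^2)$. Hence a $k$-straight state is reached with probability at least $7/8-o(1)$.

(iii) We first show that $\varphi$ cannot concentrate at $\pi$. Apply Lemma 2 with the same history, $z=0$, and $\psi(t)=c_1\delta\min(t/T,1)$. By (9), $|\beta|\le Cc_1\delta(|u|/T+p_{k+1})$. For small $c_1$, the laws of $u$ and $u^*$ on $[0,2T]$ are therefore within $1/10$ in total variation.

The state computed along $u^*$ satisfies, at time $2T$,
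$$v_k^*=e^{ic_1\delta}v_k+O(\eta),\qquad v_{k+1}^*=v_{k+1}+O(\nu).$$
Both errors are $o(\delta)$. So $u$ and $u^*$ cannot both satisfy $|v_k(2T)|\ge r/3$ and $\pi-|\varphi(2T)|\le c_1\delta/3$. This event thus has probability at most $0.55$, and $\mathbb E[\pi-|\varphi(2T)|]\ge c\delta$.

Put $Y=\operatorname{sign}\varphi(2T)$ and $x=\pi-Y\varphi$. Let $\tau\ge2T$ be the exit time of $x$ from $(0,\pi-1)$, capped at $k^4T$. On this interval $\sin x\ge cx$. With $\rho(t)=e^{-c(t-2T)/T}$ and $c$ small, (19) gives
$$\rho(\tau)x(\tau)\ge x(2T)-Y\int_{2T}^\tau\rho\,dZ-C\nu^{0.9}.$$
Taking expectations and using (18), we find $\pi\,\mathbb P(x(\tau)\ge\pi-1)+Ce^{-ck^4}\ge c\delta$. ∎

Part (ii) gives (C). Part (i) gives the moment bound in (B), since $|q_k|\le C|\varphi|$ and $Ck^9L_{k-1}^2\le L_k^2$.

For (A), first make $k^6$ trials of (D) at level $k-1$. W.o.p. $|v_k|$ reaches $r/2$ in time $o(Q)$, whatever the value of $v_{k+1}$. By Lemma 5(i), after a further time $km_k$ the state stays in $\mathcal G$ until time $Q$.

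Next make $k^6/\delta$ trials of part (iii). They take time $k^{10}T\nu^{-2/3}=o(Q)$, and w.o.p. one succeeds. Lemmas 5(i) and 6(i), applied at that moment, prove (A).

### 4.6. Cancellation of the mean kick

**Lemma 7.** *Start from a $k$-straight state with $\operatorname{Re}v_{k+1}>0$ and $\omega:=|\operatorname{Im}v_{k+1}|\le\delta/k^5$. Let $2T\le t_*\le S$ and $\Psi=\operatorname{Im}y_k(t_*)$. Then*
$$|\mathbb E\Psi|\le\tfrac1{10}\big\|\mathbb E[\Psi\mid\mathcal F_{2T}]\big\|_2+Ck^5(\omega/\delta+\nu)\|\Psi\|_2+e^{-k^5}. \tag{20}$$

*Proof.* In this proof $v_j,\vartheta_j,\varphi_j$ denote initial values. Put $\alpha_i=\varphi_i$ for $K\le i<k$, and $\alpha_k=\vartheta_k$. Then $|\alpha_i|\le C\delta_i/i^2$, and $\vartheta_j=\sum_{i=j}^k\alpha_i$ for $j\le k$.

Apply Lemma 2, taking the reflected history as the second history, and
$$\psi(t)=-2\sum_{i=K}^k\alpha_i(1-t/T_i)_+,\qquad z(t)=(1-Kt)_+\big(\bar u(0)-R_{\psi(0)}u(0)\big).$$
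This undoes each misalignment on its own time scale.

The inputs from the two histories are $\iota h_0$ and $\iota\bar h_0$, where
$$h_0(t)=\sum_{j\ge K}p_jv_j\big(e^{-\lambda_jt}-e^{-\lambda_{j-1}t}\big),\qquad e^{-\lambda_{K-1}t}:=0 .$$
For $j\le k$,
$$|e^{i\psi}v_j-\bar v_j|\le C|\psi+2\vartheta_j|\le C\sum_{i<j}|\alpha_i|\mathbf 1_{t<T_i}+C\sum_{i\ge j}|\alpha_i|\,t/T_i .$$
For $j>k$, the same quantity is at most $C|\psi|+2|\operatorname{Im}v_j|$. For $j\ge k+2$, the difference of exponentials is at most $\lambda_{k+1}t$. So for $t\le S$,
$$|e^{i\psi}h_0-\bar h_0|\le C\sum_{i=K}^k|\alpha_i|\Big(p_{i+1}\mathbf 1_{t<T_i}+\frac t{T_i}\sum_{j\le i}p_je^{-\lambda_jt}\Big)+Cp_{k+1}(\omega+\nu\delta).$$

By (8), the $i$th summand has $L^2(dt)$ norm at most $C|\alpha_i|/\delta_i\le C/i^2$. By Minkowski's inequality and (9), the same bound holds for the contribution of the $i$th ramp to the integral in (7). The terms due to $z$ have norm $O(K^{-1/2})$. Finally, $\int\psi'^2=o(1)$, so Jensen's inequality and (2) give $\mathbb E\exp(C\int\psi'^2|u|^2)=1+o(1)$. Thus (6) yields
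$$\|D_{2T}-1\|_2\le1/10 .$$

For $t\ge2T$ we have $\psi=0$ and $z=0$, and all terms with $j\le k$ carry a factor at most $e^{-1/\eta}$. Also $J(T)\le Cp_{k+1}\lambda_{k+1}$ and $1+\int|\psi|\le C\delta T$. Therefore $|\beta|\le Cp_{k+1}(\omega+\nu\delta)$ on $[2T,S]$, and
$$\|D_{t_*}-D_{2T}\|_2\le Ck^5(\omega/\delta+\nu).$$

Since $u^*=u$ after time $T$, the value of $\Psi$ computed along $u^*$ differs from $\Psi$ by $O(e^{-1/\eta})$. Reflection reverses the sign of its expectation, so
$$-2\,\mathbb E\Psi=\mathbb E[(D_{2T}-1)\Psi]+\mathbb E[(D_{t_*}-D_{2T})\Psi]+O(e^{-1/\eta}).$$
Condition the first term on $\mathcal F_{2T}$ and apply Cauchy–Schwarz to both terms. ∎

We can now finish (B). Start from a $k$-aligned state, and put $s_n=(2n+1)k^4T$ for $0\le n\le k^4$. Given $\mathcal F_{s_0}$, rotate coordinates so that $v_{k+1}(s_0)>0$. Put
$$\Psi=\operatorname{Im}y_k(S),\qquad G_t=\mathbb E[\Psi\mid\mathcal F_t],\qquad \omega_*=\sup_{[s_0,S]}|\operatorname{Im}v_{k+1}|.$$
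Always $\omega_*\le Ck^9\nu\le\delta/k^5$. Equation (11) at level $k+1$ and Lemma 6(i) give $\|\omega_*\|_4\le Ck^9L_{k-1}\nu\delta$. Since $q_k=\operatorname{Im}(y_k/v_{k+1})$,
$$q_k(S)=\frac{\Psi}{v_{k+1}(s_0)}+O(k^9\nu|\Psi|+\omega_*),\qquad \|\Psi\|_4\le CL_{k-1}\delta. \tag{21}$$

W.o.p., $\xi(s_n)\in\mathcal G$ and $|\varphi(s_n)|\le1$. In that case, Lemma 6(ii) gives a first $k$-straight time $\tau\in[s_n,s_n+k^4T]$ with conditional probability at least $1/2$.

Apply optional stopping to $G$, at $\tau$ if this time exists and at $s_{n+1}$ otherwise. In the first case use (20) and $\tau+2T\le s_{n+1}$. In the second use Cauchy–Schwarz. Taking $L^2$ norms, we obtain
$$\|G_{s_n}\|_2\le\big(\tfrac1{10}+\tfrac1{\sqrt2}\big)\|G_{s_{n+1}}\|_2+Ck^5\big(\|\omega_*\|_4/\delta+\nu\big)\|\Psi\|_4+Ce^{-k^5}.$$
The first factor is below $0.81$. Iterating $k^4$ times gives $\|G_{s_0}\|_2\le Ck^{14}L_{k-1}^2\nu\delta$. By (21), the same bound holds for $|\mathbb Eq_k(S)|$. It is smaller than $e^{k^2}\nu\delta$, which proves (B).

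### 4.7. Growth of the next average

Write $v=v_{k+1}$, $n=n_k$, $\lambda=\lambda_{k+1}$ and $V=v\cdot n$. We now use blocks with endpoints $s_i=km_k+ic_2T$, where $c_2$ is a small constant. Put
$$d_i=\operatorname{Im}(v\bar n)(s_i),\qquad \zeta_i=\nu^{0.9}+\sup_{[s_i,s_{i+1}]}|Z-Z(s_i)|,\qquad \Delta_i=\sup_{[s_i,s_{i+1}]}|\vartheta_k-\vartheta_k(s_i)|.$$

**Lemma 8.** *Suppose initially $|u|\le k^3$ and $|v_k|\ge r/2$. With probability at least $1-\nu^{1/30}$, all blocks before time $2k^3m_{k+1}$ satisfy*
$$\Delta_i\le C(|d_i|+\zeta_i),\qquad \sum_{j<i}\zeta_j^2\le i\,\nu^{5/4}, \tag{22}$$
$$(1+c_2\lambda T)\,V(s_{i+1})\ge V(s_i)+\lambda\int_{s_i}^{s_{i+1}}|v_k|-C\zeta_i^2. \tag{23}$$

*Proof.* By (18), $\mathbb E\zeta_i^2\le\nu^{1.3}$. Markov's inequality at the $O(k^3)$ dyadic values of $i$ gives the second bound in (22).

Within a block, $v$ moves by $O(\nu)$. So (17) gives
$$\vartheta_k(t)-\vartheta_k(s_i)=\frac{d_i}T\int_{s_i}^t|v_k|^{-1}+O(c_2\Delta_i+\zeta_i).$$
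For small $c_2$, this implies $\Delta_i\le C(c_2|d_i|+\zeta_i)$ and
$$v(s_i)\cdot\big(n(s_{i+1})-n(s_i)\big)=d_i\big(\vartheta_k(s_{i+1})-\vartheta_k(s_i)\big)+O(\Delta_i^2)\ge cd_i^2-C\zeta_i^2 .$$
By (13),
$$\big(v(s_{i+1})-v(s_i)\big)\cdot n(s_{i+1})\ge\lambda\int_{s_i}^{s_{i+1}}|v_k|-c_2\lambda T\,V(s_{i+1})-C\nu\Delta_i^2-C\nu^{1.9}.$$
Adding the last two inequalities proves (23). ∎

To prove (D), wait until $|v_k|\ge r/2$. As in the proof of (A), this takes time $o(Q)$ w.o.p. Then apply Lemma 8.

Suppose $|v|$ stayed below $r/2$ during blocks of total length $3m_{k+1}$. Since $|v_k|\ge r$ there, (22) and (23) would increase $V$ by at least $3r/2-o(1)$. This contradicts $|V|<r/2$. Hence $|v_{k+1}|$ reaches $r/2$ by time $4m_{k+1}$, with probability at least $1-k^{-2}$. This proves (D) and completes the proof of Proposition 4. ∎

Put $t_k=k^2m_k$. The last estimate, Lemma 5(i), (2) and the Markov property show that, for any history, any $k>K$ and any $t\ge t_k/2+\log(1+|u(0)|)$,
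$$\mathbb P\big(|u(t)|\le(k-1)^3,\ |v_k(t)|\ge r/2\big)\ge1-Ck^{-2}. \tag{24}$$

## 5. Permanent storage of a finite cue

### 5.1. Passing the position to the next scale

After a finite cue, the slow averages are almost zero. We must show that $v_k$ keeps its direction while $v_{k+1}$ grows. Call a state *$(k,\sigma)$-loaded* if $|u|\le k^3$, $|v_k|\ge r/2$, and
$$|v_{k+1}-a\,n_k|\le a\,\nu_k^\sigma+\nu_k^{1+\sigma}\quad\text{for some }a\ge0 .$$

**Proposition 9.** *Let $1/40\le\sigma\le1/10$, and start from a $(k,\sigma)$-loaded state. With probability at least $1-k^{-2}$, for all $t\le k^3m_{k+1}$,*
$$|v_k(t)|\ge r/3,\qquad |\vartheta_k(t)-\vartheta_k(0)|\le k^{-2}.$$
*On the same event, for $km_k\le t\le k^3m_{k+1}$, the state is $(k,\sigma/3)$-loaded and $|v_k(t)|\ge r$.*

*Proof.* We use the notation of Section 4.7 and work on the events of Lemmas 5 and 8. By (18), we may also assume $|Z|\le\nu^{1/5}$ on $[0,s_0]$. On this interval $\vartheta_k$ moves by $O(\nu^{1/5})$, and $v$ moves by $O(\nu^{1.9})$.

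Let $\Lambda$ solve $\Lambda'=\lambda(|v_k|-\Lambda)$ with $\Lambda(s_0)=|v(s_0)|$. There are $O(k^3/\nu)$ blocks, so
$$\Lambda(s_i)\ge e^{-\lambda(s_i-s_0)}|v(s_0)|+c\,i\nu/k^3 .$$
By (13), $|v(s_i)|\le\Lambda(s_i)+Ci\nu^{1.9}$.

The loading condition gives $(\Lambda-V)(s_0)\le C\nu^\sigma(|v(s_0)|+\nu)$. By (23),
$$(1+c_2\lambda T)(\Lambda-V)(s_{i+1})\le(\Lambda-V)(s_i)+C\zeta_i^2 .$$
Together with (22), this gives, for $i\ge1$,
$$(\Lambda-V)(s_i)\le C\nu^\sigma\big(e^{-\lambda(s_i-s_0)}|v(s_0)|+i\nu\big)\le Ck^3\nu^\sigma\Lambda(s_i).$$
Hence $|v(s_i)|\ge ci\nu/k^3$, and the angle between $v(s_i)$ and $n(s_i)$ is at most $b:=\nu^{0.4\sigma}$.

It follows that $|d_i|\le Cb$. This also holds for $i=0$, by the loading condition. By (22), $\zeta_i\le b$, so $\Delta_i\le Cb$.

By (13), in block $i\ge1$ the increment of $v$ orthogonal to $v(s_i)$ is $O(\nu b)$. So $v$ turns by at most $Ck^3b/i$. The sum of these angles is $O(k^6b)=o(k^{-2})$, which proves the bound on $\vartheta_k$.

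Finally, let $t$ lie in any block. By (13), up to an error $O(\nu^{1+\sigma})$, the vector $v(t)$ is a positive combination of vectors within an angle $Cb$ of $n(t)$. Thus the state is $(k,\sigma/3)$-loaded. ∎

### 5.2. Proof of Theorem 2

(a) Since $X=0$ before the cue, $|v_{k+1}(t)|\le C\lambda_{k+1}(t+t_0)$. If $t_0\le5t_k$, this is at most $\nu_k^{1.1}$ at $t=t_k$. By (24), for large $k$ the state $\xi(t_k)$ is therefore $(k,1/10)$-loaded, with $a=0$, with probability at least $1-Ck^{-2}$.

Apply Proposition 9 at each time $t_k$. By the Borel–Cantelli lemma, almost surely its conclusions hold for all large $k$. At time $t_{k+1}$ the state is then $(k,1/30)$-loaded and $|v_{k+1}|\ge r/2$, so $|\varphi_k(t_{k+1})|\le k^{-2}$. Hence
$$|\vartheta_{k+1}(t_{k+1})-\vartheta_k(t_k)|\le2k^{-2}.$$
These angles converge to a limit $\Theta$. On $[t_k,2t_{k+1}]$ we have $|\vartheta_k-\Theta|\le C/k$ and $|v_k|\ge r/3$.

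Since $X=v_k+m_ky_k'+O(\eta_k)$,
$$\frac1t\int_t^{2t}X=\frac1t\int_t^{2t}v_k+O(k^{-2})\qquad(t_k\le t\le t_{k+1}).$$
Summing over dyadic intervals gives $\arg A(t)\to\Theta$ and $\liminf|A(t)|\ge r/3$.

We also record a quantitative version. Suppose the initial state is $(k,1/40)$-loaded and $t_0\le5t_{k+1}$. Apply Proposition 9 to level $k$ at time $0$, and to each level $j>k$ at time $t_j$. A union bound gives
$$\mathbb P\big(|\Theta-\vartheta_k(0)|>C/k\big)\le C/k. \tag{25}$$

(b) Choose $k$ with $m_k\le t_0<m_{k+1}$. All $v_j(0)$ are positive multiples of $X(R_\theta U)$, and $|v_k(0)|\ge(1-e^{-1})|X(U)|\ge r/2$. So (25) applies, and $k\to\infty$ with $t_0$.

(c) Choose $k$ with $2t_k\le t<2t_{k+1}$. For $K\le j<k$, apply (24) to level $j+1$ at time $t-Q_j$, and then apply (A). The state $\xi(t)$ is $j$-aligned with probability at least $1-Cj^{-2}$.

So with probability at least $1-C/K$, we have $|h(t)|\ge Mr$ and $|\arg h(t)-\vartheta_k(t)|\le C/K$. By the proof of (a), $\vartheta_k(t)\to\Theta$. This proves (c) for large $K$.

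(d) Choose $k$ as in (c). By the proof of (a), with probability tending to one, $\xi(t)$ is $(k,1/30)$-loaded and $|v_k(t)|\ge r$. Also $\vartheta_k(t)-\arg A(t)\to0$.

The overwriting changes $v_k$ and $v_{k+1}$ by at most
$$C\lambda_kt^{1-\kappa}\le e^{O(k^3)}m_k^{-\kappa}=o(\nu_k^2).$$
At its end, the state is therefore $(k,1/40)$-loaded. The history up to that moment is a finite cue of duration at most $5t_{k+1}$. Now (25) proves (d). ∎

## 6. Discussion

The reduction of diffusion found in [1] extends far beyond small delays. With the mean delay replaced by its truncation, the same expression bounds the memory of every network of the form (1). Just beyond the resulting threshold, delay alone can preserve an analog value for all time at fixed noise. The network remains exactly rotation invariant, and its total synaptic weight is finite. Extinction of the bump, raised as an open issue in [1], need not destroy this memory, because the delayed input restores the position.

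The construction establishes what is possible in principle. Its parameters need only be correct up to bounded factors, but its time constants are far outside the physiological range. We have not treated pure power-law kernels, for which the scales are not separated. Nor have we shown that the integral test of Theorem 1 is sharp beyond the exponent $1/2$.

Other open cases include distance-dependent delays, infinitely many Fourier modes, and permanent storage with reciprocal slow projections between independently forced layers. Reflection symmetry is essential in Lemma 7, so traveling bumps would require a different argument.

## References

[1] Z. P. Kilpatrick, Delay stabilizes stochastic motion of bumps in layered neural fields, arXiv:1409.7149 (2014).

[2] A. Compte, N. Brunel, P. S. Goldman-Rakic, X.-J. Wang, Synaptic mechanisms and network dynamics underlying spatial working memory in a cortical network model, Cereb. Cortex 10 (2000) 910–923.

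[3] K. Wimmer, D. Q. Nykamp, C. Constantinidis, A. Compte, Bump attractor dynamics in prefrontal cortex explains behavioral precision in spatial working memory, Nat. Neurosci. 17 (2014) 431–439.

[4] Y. Burak, I. R. Fiete, Fundamental limits on persistent activity in networks of noisy neurons, Proc. Natl. Acad. Sci. USA 109 (2012) 17645–17650.

[5] Z. P. Kilpatrick, B. Ermentrout, Wandering bumps in stochastic neural fields, SIAM J. Appl. Dyn. Syst. 12 (2013) 61–94.

[6] J. N. MacLaurin, P. C. Bressloff, Wandering bumps in a stochastic neural field: a variational approach, Physica D 406 (2020) 132403.

[7] V. Itskov, D. Hansel, M. Tsodyks, Short-term facilitation may stabilize parametric working memory trace, Front. Comput. Neurosci. 5 (2011) 40.

[8] S. Lim, M. S. Goldman, Balanced cortical microcircuitry for spatial working memory based on corrective feedback control, J. Neurosci. 34 (2014) 6790–6806.

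[9] N. Parks, Z. P. Kilpatrick, Stroboscopic motion reversals in delay-coupled neural fields, arXiv:2601.19125 (2026).

[10] A. Hammond, S. Sheffield, Power law Pólya's urn and fractional Brownian motion, Probab. Theory Relat. Fields 157 (2013) 691–719.

[11] A. Johansson, A. Öberg, Square summability of variations of g-functions and uniqueness of g-measures, Math. Res. Lett. 10 (2003) 587–601.

[12] N. Berger, C. Hoffman, V. Sidoravicius, Non-uniqueness for specifications in $\ell^{2+\epsilon}$, Ergodic Theory Dynam. Systems 38 (2018) 1342–1352.

[13] M. Bramson, S. Kalikow, Nonuniqueness in g-functions, Israel J. Math. 84 (1993) 153–160.

[14] Z. Ding, Z. Cai, Memory-driven topological defects and unconventional long-range order, arXiv:2609.02586 (2026).

[15] C.-E. Gauthier, Self attracting diffusions on a sphere and application to a periodic case, Electron. Commun. Probab. 21 (2016).

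[16] C.-E. Pfister, On the symmetry of the Gibbs states in two dimensional lattice systems, Commun. Math. Phys. 79 (1981) 181–188.

[17] Y. Bakhtin, J. C. Mattingly, Stationary solutions of stochastic differential equations with memory and stochastic partial differential equations, Commun. Contemp. Math. 7 (2005) 553–582.

[18] M. K. Benna, S. Fusi, Computational principles of synaptic memory consolidation, Nat. Neurosci. 19 (2016) 1697–1706.

[19] M. Hairer, J. C. Mattingly, M. Scheutzow, Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations, Probab. Theory Relat. Fields 149 (2011) 223–259.
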